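\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}

\title{In-place Givens approximation of stable fast transforms\\ and application to PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which orthogonal matrices are close, in the Frobenius norm, to short products of Givens transformations. Up to a quasi-polynomial loss in the cost per coordinate, they are the matrices that some fast and stable linear algorithm approximates. Stability is measured by the total sensitivity to the coefficients, and the algorithm may have any depth, non-orthogonal steps and extra memory. If its size per coordinate, its sensitivity and $1/\epsilon$ are polylogarithmic in the dimension $d$, then an orthogonal matrix it computes is within relative Frobenius error $\epsilon$ of a product of $d\,2^{O((\log\log d)^2)}$ Givens transformations on the original $d$ coordinates. We also show that every product of $g\ge d$ Givens transformations is within relative Frobenius error $\epsilon$ of $O((g/d)^3/\epsilon^4)$ parallel stages, again with no extra coordinates. We apply the first result to the approximate diagonalization of covariance matrices that have a fast and stable matrix-vector product.
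\end{abstract}

\section{Introduction}

A product of $g$ Givens transformations can be applied to a vector in $O(g)$ operations. It is exactly orthogonal, and it works in place, by overwriting the $d$ entries of the vector. Motivated by the fast Fourier, cosine and wavelet transforms, Rusu and Rosasco \cite{RR} proposed to fit such a product, with $g$ close to $d$, to a given orthogonal matrix or to a set of principal components. Frerix and Bruna \cite{FB} showed by counting that a typical matrix needs $\Omega(d^2/\log d)$ factors. The approach therefore relies on structure, and one would like to know which structure it can capture.

The most one could hope for is that it captures every orthogonal matrix that has a fast algorithm. But a general algorithm may pad its input with zeros, keep many intermediate vectors, add them, and pass through matrices that are far from orthogonal. A Givens product can do none of this. The two models do differ: the exact Fourier transform takes $\Omega(d\log d)$ unitary operations on pairs of coordinates \cite{Ailon13}, while a recent preprint gives unrestricted circuits of size $o(d\log d)$ for infinitely many $d$ \cite{OpenAI}.

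In this paper we show that the hope is justified, in the Frobenius norm and up to a factor $d^{o(1)}$, for every linear algorithm of size $d\,(\log d)^{O(1)}$ whose sensitivity to its coefficients is polylogarithmic (Theorem~\ref{thm:main}). Short Givens products have low sensitivity themselves, so this yields a characterization of the matrices they approximate. The main step is a theorem that removes the workspace from an orthogonal computation at quasi-polynomial cost (Theorem~\ref{thm:space}).

A second question comes from the experiments in \cite{RR}, which count the stages of a learned product, that is, the groups of factors that can run in parallel. A product of $d$ factors may have $d$ stages as written. We show that for relative Frobenius error $\epsilon$ and $g\ge d$ factors, $O((g/d)^3/\epsilon^4)$ stages always suffice, in place and whatever the dimension (Theorem~\ref{thm:stages}).

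The general simulations that we know of use extra coordinates. Kaleidoscope matrices \cite{Dao} represent any linear circuit with an overhead that grows with its depth, using zero padding and non-orthogonal factors. Quantum algorithms for sparse unitaries and matrix functions \cite{JW,GSLW} use ancilla qubits, each of which doubles the dimension. The transducers of Belovs, Jeffery and Yolcu \cite{BY,BJY}, which we adapt in our first step, also act on a larger space. Known depth bounds include $O(d)$ stages for arbitrary matrices \cite{Clements}, $O(p\log d)$ stages for $p$ columns with extra coordinates \cite[Theorem~45]{AA}, and a depth reduction for random one-dimensional meshes \cite{Shou}. Our results are existence theorems with large constants. They do not analyze the greedy algorithm of \cite{RR}.

Section 2 defines the model and states the main theorem. Section 3 describes the steps of the construction and bounds the number of stages, and Section 4 treats PCA. All proofs are in the supplementary materials.

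\section{The proposed factorization}

Let $U$ be a $d\times d$ orthogonal matrix, $d\ge2$, and let $\Sigma$ be a nonnegative diagonal matrix of weights with $\|\Sigma\|_F=1$. For a matrix $M$ with $d$ columns put
\[
\|M\|_\Sigma=\|M\Sigma\|_F .
\]
We want a short product $\bar U$ for which $\|U-\bar U\|_\Sigma$ is small. This is the objective of \cite{RR} with the weights held fixed. The \emph{uniform weights} $\Sigma=d^{-1/2}I$ give the relative Frobenius error. If only the first $p$ weights are nonzero, only the first $p$ columns $U_p$ matter.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\e_i$ for the standard basis. A contraction is a matrix of operator norm at most $1$. Logarithms are in base $2$. The constants $C$ and those hidden in $O(\cdot)$ are absolute.

\subsection{Stages and linear algorithms}

As in \cite{RR}, a \emph{Givens transformation} is a rotation or a reflector on two coordinates. A \emph{stage} is an orthogonal matrix that, after reordering the coordinates, is block diagonal with blocks of size at most $2$. A product of $t$ stages on $\R^d$ is a product of at most $td$ Givens transformations.

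A \emph{linear algorithm} is a directed acyclic graph with a real coefficient $\alpha_e$ on each edge. It has $d$ input vertices with no incoming edges and $d$ other vertices, the outputs, with no outgoing edges. The inputs hold $x\in\R^d$, and every other vertex $v$ holds $z_v=\sum_{e=(u,v)}\alpha_ez_u$. The outputs then hold $Ax$ for some matrix $A$. The \emph{size} $s\ge2d$ is the number of vertices plus the number of edges. The \emph{degree} $\Delta\ge2$ is an upper bound on all in-degrees and out-degrees.

Define $f_v\in\R^d$ by $z_v=f_v^Tx$. Let $h_v\in\R^d$ be the response of the output to a unit change at $v$: thus $h_v=\e_j$ at the $j$th output, and $h_u=\sum_{e=(u,v)}\alpha_eh_v$ elsewhere. At the $i$th input, $h_u=A\e_i$. The \emph{sensitivity} and the \emph{error} of the algorithm, relative to $U$ and $\Sigma$, are
\begin{equation}\label{eq:kappa}
\kappa=\sum_{e=(u,v)}|\alpha_e|\,\|\Sigma f_u\|\,\|\Sigma U^Th_v\|,\qquad
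\epsilon_0=\max\{\|A-U\|_\Sigma,\ \|(A-U)^TU\|_\Sigma\}.
\end{equation}
The two terms in $\epsilon_0$ agree if the weights are uniform or if $A$ is orthogonal. With uniform weights the sensitivity does not involve $U$:
\begin{equation}\label{eq:uniform}
\kappa=\frac1d\sum_e\Big\|\alpha_e\frac{\partial A}{\partial\alpha_e}\Big\|_F .
\end{equation}

\begin{rem}[Sensitivity and rounding]
Take uniform weights and an input with identity covariance. Suppose that every multiplication has an independent, centered relative error of variance $\delta^2$. To first order, the mean square error per output is $\nu\delta^2$, where $\nu=d^{-1}\sum_e\alpha_e^2\|f_u\|^2\|h_v\|^2$. By Cauchy--Schwarz, $\kappa\le\sqrt{\nu s/d}$. So an algorithm of size $d(\log d)^{O(1)}$ that loses $O(\log\log d)$ bits in this model has polylogarithmic sensitivity. Such products of forward and backward norms are classical in filter design \cite{MR} and appear in Ailon's Fourier lower bounds \cite{Ailon15}.
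\end{rem}

\subsection{The in-place factorization}

\begin{theorem}[Stable algorithms become Givens products]\label{thm:main}
Consider a linear algorithm of size $s$ and degree $\Delta$, with sensitivity $\kappa$ and error $\epsilon_0$ relative to $U$ and $\Sigma$. Let $0<\epsilon\le1$ and $L=(2+\kappa)(\log\Delta)/\epsilon$. There is a product $\bar U$ of at most
\begin{equation}\label{eq:bound}
(Ls/d)^{C\log L}
\end{equation}
stages on $\R^d$ such that $\|U-\bar U\|_\Sigma\le10\epsilon_0+\epsilon$.
\end{theorem}

The depth of the algorithm does not appear in \eqref{eq:bound}. If $s/d$, $\kappa$ and $1/\epsilon$ are polylogarithmic in $d$, we obtain $d\,2^{O((\log\log d)^2)}$ Givens transformations. If they are $2^{o(\sqrt{\log d})}$, we still obtain $d^{1+o(1)}$. If they and $\Delta$ are bounded, we obtain $O(d)$.

\begin{rem}[The converse]\label{rem:converse}
Write a product of $g$ Givens transformations as an algorithm with two vertices and four edges per factor, and $d$ final edges into the outputs. All $f_v$ and $h_v$ are unit vectors. With uniform weights,
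\begin{equation}\label{eq:converse}
s=6g+3d,\qquad \Delta=2,\qquad \kappa\le1+3g/d .
\end{equation}
Call a function of $d$ small if it is at most $2^{(\log\log d)^{O(1)}}$. For a sequence of orthogonal matrices and uniform weights, \eqref{eq:converse} and Theorem~\ref{thm:main} show that the following are equivalent:
\begin{itemize}
\item[i)] every fixed error $\epsilon>0$ is achieved by linear algorithms with $s/d$ and $\kappa$ small;
\item[ii)] every fixed error is achieved by products of $g$ Givens transformations with $g/d$ small;
\item[iii)] every fixed error is achieved by a small number of stages on $\R^d$.
\end{itemize}
\end{rem}

\section{Analysis of the proposed factorization}

We first make the algorithm orthogonal, using $D\ge d$ coordinates. Let $E$ be the $D\times d$ matrix that pads a vector with zeros.

\begin{lemma}[Orthogonal simulation with workspace]\label{lem:wave}
For an algorithm as in Theorem~\ref{thm:main} and an integer $T\ge1$, there is a product $W$ of $O(Ts)$ Givens transformations on $D=s+4d$ coordinates, arranged in $O(T\log\Delta)$ stages, with
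\[
\|WE-EU\|_\Sigma\le\sqrt2\,\epsilon_0+2\sqrt{(2\kappa+1)/T}.
\]
If $A=U$ and the weights are uniform, then also $\|E^TWE-U\|_*\le2d(2\kappa+1)/T$.
\end{lemma}

This lemma adapts known ideas: the wave variables of digital filter theory \cite{Fettweis}, the two reflections of span program algorithms \cite{Reichardt}, and the reuse of one catalyst vector over many rounds from \cite{BY} and \cite[Theorem~3.2]{BJY}. The main difficulty is to return to $d$ coordinates, since the intermediate vectors of $W$ no longer fit in memory.

\begin{theorem}[Removing the workspace]\label{thm:space}
Let $W$ be a product of $T\ge1$ stages on $\R^D$, $D\ge d$, and let $0<\epsilon\le1$. For every $U$ and $\Sigma$ there is a product $\bar U$ of at most $(2TD/(d\epsilon))^{C\log(2T/\epsilon)}$ stages on $\R^d$ with
\[
\|U-\bar U\|_\Sigma\le7\|WE-EU\|_\Sigma+\epsilon .
\]
\end{theorem}

The proof uses the following measure of complexity for $D\times D$ contractions. A matrix has \emph{height} $0$ if its entries lie in $[-1,1]$ and it has at most one nonzero entry in each row and column. It has height at most $\ell+1$ if it is a contraction of the form
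\begin{equation}\label{eq:height}
aM_1M_2+bM_3M_4,\qquad |a|,|b|\le2,
\end{equation}
where $M_1,\dots,M_4$ have height at most $\ell$. Smaller matrices are padded with zeros. The corner $E^TWE$ has height $O(\log 2T)$. The next two lemmas take an approximate logarithm of this corner and then exponentiate it in place.

\begin{lemma}[A logarithm of small height]\label{lem:log}
Let $M$ be a $d\times d$ matrix of height at most $\ell$, and let $0<\eta\le1$. There are a diagonal sign matrix $J$ and a skew-symmetric $X$, both $d\times d$, such that $X/4$ has height at most $\ell+O(\log(2/\eta))$ and
\[
\|(J\exp(X)-M)\e_i\|\le\eta+6\sqrt{1-\|M\e_i\|^2}\qquad(i=1,\dots,d).
\]
\end{lemma}

The obstacle here is the discontinuity of the logarithm at $-1$. We choose $J$ to maximize a determinant, a device that O'Dorney used for Cayley transforms \cite{ODorney}. This controls every column separately, which is why arbitrary weights are allowed.

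\begin{lemma}[Exponentials in place]\label{lem:exp}
Let $d\ge3$, let $X$ be a $d\times d$ skew-symmetric matrix such that $X/4$ has height at most $\ell$, and let $0<\eta\le1$. For every $\Sigma$ there is a product $\bar U$ of at most $(2^{\ell+1}D/(d\eta))^{C(\ell+1)}$ stages on $\R^d$ with $\|\bar U-\exp(X)\|_\Sigma\le\eta$.
\end{lemma}

No vector of length $D$ is ever stored. We cut each $D\times D$ matrix into blocks of order $\lfloor d/3\rfloor$ and represent a block by a small rotation between two thirds of the input vector. Products of these rotations add blocks, and commutators multiply them. This is an orthogonal version of the three-register method of Ben-Or and Cleve \cite{BC}, combined with the recursion of Savitch \cite{Savitch} and a random product formula like that of Campbell \cite{Campbell}.

\subsection{The number of stages}

When the given algorithm is already a Givens product and the weights are uniform, the loss is only polynomial.

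\begin{theorem}[Every Givens product can be parallelized]\label{thm:stages}
Let $U$ be a product of $g\ge d$ Givens transformations on $\R^d$, and let $0<\epsilon\le1$. There is a product $\bar U$ of $O(g^2/(d\epsilon^2))$ Givens transformations on $\R^d$, arranged in
\[
O\big((g/d)^3/\epsilon^4\big)
\]
stages, such that $\|U-\bar U\|_F\le\epsilon\sqrt d$.
\end{theorem}

For the budget $g=O(d\log d)$ of \cite{RR} and fixed $\epsilon$, this gives $O(\log^3d)$ stages.

\begin{rem}[Limits of parallelization]
A column of a product of $t$ stages has at most $2^t$ nonzero entries. Its inner product with a unit vector whose entries are at most $2^{-k/2}$ in absolute value is therefore at most $2^{(t-k)/2}$. For a direct sum of Walsh--Hadamard matrices of order $2^k$ we have $g=kd/2$, and even $\epsilon=1$ requires $t\ge2g/d-2$. So the exponent $3$ cannot be replaced by a number below $1$. Also, $d-1$ rotations map $\e_1$ to a constant unit vector, and operator norm error $1$ then requires $t\ge\log d-2$. So no dimension-free bound holds in the operator norm.
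\end{rem}

\section{Application: PCA in place}

Theorem~\ref{thm:main} applies directly to a projection that is already fast. Reversing the edges of an algorithm for $x\mapsto U_p^Tx$ and adding $d-p$ idle inputs gives an algorithm for $A=[\,U_p\ \ 0\,]$. Its error is zero for all weights supported on the first $p$ coordinates. If its sensitivity \eqref{eq:kappa} is low, we obtain a short Givens product for the projection.

Often it is the covariance matrix that is fast, and no algorithm for its eigenvectors is given. This is enough.

\begin{theorem}[A fast covariance has a fast approximate eigenbasis]\label{thm:pca}
Let $0\preceq\Gamma\preceq I$ be a $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\Lambda=\operatorname{diag}(\lambda_i)$. Suppose that $\Gamma$ is computed by a linear algorithm of size $s$, degree $\Delta$ and sensitivity $\kappa$ as in \eqref{eq:uniform}. For $0<\epsilon\le1$ there is a product $\bar U$ of stages on $\R^d$, whose number is bounded by \eqref{eq:bound}, with
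\[
\|\Gamma-\bar U\Lambda\bar U^T\|_F\le\epsilon\sqrt d .
\]
In particular $\tr(\bar U_p^T\Gamma\bar U_p)\ge\lambda_1+\dots+\lambda_p-\epsilon\sqrt{pd}$ for every $p$.
\end{theorem}

The error is additive, so the last inequality is most useful when many components are kept. We give two examples.

First, let $\Gamma=XX^T$ for a data matrix with $\|X\|\le1$ and $z$ nonzero entries. Multiplying by $X^T$ and then by $X$ gives $s=O(z+d)$ and $\kappa\le(2/d)\sum|X_{ij}|\le2\sqrt{z/d}$.

Second, let $\Gamma$ be a Toeplitz covariance whose symbol takes values in $[0,1]$. It is a corner of a circulant matrix of order $2^k<4d$ whose eigenvalues are partial Fourier sums of the symbol, and hence are $O(\log d)$. Two normalized FFTs give $s=O(d\log d)$ and $\kappa=O(\log^2d)$.

\subsection{Comparison with truncated Jacobi and multiresolution factorizations}

The methods of \cite{LGT,Kondor} search for factorizations of this kind by choosing local orthogonal transformations. Theorem~\ref{thm:pca} gives a general condition under which an accurate short factorization exists. It needs no eigenvalue gap, hierarchical structure or sparsity of $\Gamma$. It does not say that a greedy search will find the factorization.

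\section{Conclusions}

In the Frobenius norm, requiring a stable linear algorithm for an orthogonal matrix to use only orthogonal steps, no extra memory and few parallel stages costs a quasi-polynomial factor in the parameters of Theorem~\ref{thm:main}. Three questions remain open. We do not know whether \eqref{eq:bound} can be made polynomial, which would give $d(\log d)^{O(1)}$ transformations in place of $d\,2^{O((\log\log d)^2)}$. We do not know whether the dependence on the sensitivity can be removed. Finally, the best exponent of $g/d$ in Theorem~\ref{thm:stages} lies between $1$ and $3$.

\section*{Supplementary materials}

\noindent\textbf{Proof of Lemma~\ref{lem:wave}.}
\emph{Step 1: two reflections.} Use one coordinate for each vertex and each edge. Call the $2d$ input and output coordinates \emph{ports} and the others \emph{internal}. Define $z,w\in\R^s$, both linear in $x$, by
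\[
z_v=f_v^Tx,\quad w_v=h_v^TUx,\qquad z_e=z_u,\quad w_e=-\alpha_ew_v\quad\text{for }e=(u,v).
\]
We apply $\|\cdot\|_\Sigma$ to a linear function of $x$ through its matrix. Choose scales $\mu_\omega>0$ for all coordinates $\omega$, equal to $1$ on the ports, and put $\tilde z_\omega=\mu_\omega z_\omega$ and $\tilde w_\omega=w_\omega/\mu_\omega$.

Group each non-output vertex $u$ with its outgoing edges. These groups partition the non-output coordinates. On such a group $\tilde z$ is a multiple of the vector $(\mu_\omega)$, and $\tilde w$ is orthogonal to this vector because $w_u=\sum_{e=(u,v)}\alpha_ew_v$. Let $R_1$ act on each group by fixing this vector and negating its orthogonal complement, and let it fix the outputs.

Next group each non-input vertex $v$ with its incoming edges. These groups partition the non-input coordinates. On such a group $\tilde w$ is a multiple of the vector $(1/\mu_v,(-\alpha_e/\mu_e)_e)$, and $\tilde z$ is orthogonal to this vector because $z_v=\sum_e\alpha_ez_e$. Let $R_2$ act on each group by negating this vector and fixing its orthogonal complement, and let it fix the inputs.

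A binary tree of rotations maps any given vector in $\R^k$ to a coordinate axis. Hence $R_1$ and $R_2$ each take $O(\log\Delta)$ stages and $O(s)$ transformations.

Consider the vector equal to $(\tilde z+\tilde w)/2$ off the outputs and to $(\tilde z-\tilde w)/2$ on them. Then $R_1$ maps it to $(\tilde z-\tilde w)/2$, and $R_2$ maps this to the vector equal to $(\tilde z+\tilde w)/2$ off the inputs and to $(\tilde z-\tilde w)/2$ on them. Let $\xi$ be the internal part of $(\tilde z+\tilde w)/2$. We have shown that $R_2R_1(a,\xi)=(b,\xi)$, where the port vectors are
\[
a=\tfrac12(x+A^TUx,\ Ax-Ux),\qquad b=\tfrac12(x-A^TUx,\ Ax+Ux).
\]
By \eqref{eq:kappa}, both $\|a-(x,0)\|_\Sigma$ and $\|b-(0,Ux)\|_\Sigma$ are at most $\epsilon_0/\sqrt2$.

\emph{Step 2: the scales.} Summing over the internal coordinates,
\[
\|\xi\|_\Sigma^2\le\tfrac12\sum_\omega\big(\mu_\omega^2\|z_\omega\|_\Sigma^2+\mu_\omega^{-2}\|w_\omega\|_\Sigma^2\big).
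\]
The infimum of the right side over the scales is $\sum_\omega\|z_\omega\|_\Sigma\|w_\omega\|_\Sigma$. The edges contribute $\kappa$ to this sum. The vertices contribute at most $\kappa$, by the triangle inequality applied to $f_v=\sum\alpha_ef_u$. Fix scales with $\|\xi\|_\Sigma^2\le2\kappa+1$.

\emph{Step 3: the rounds.} Add a reservoir and an accumulator, each with $2d$ coordinates indexed like the ports. The input half of the reservoir is the range of $E$. For $0\le k\le T$, let $y_k$ hold $\sqrt{1-k/T}\,a$ in the reservoir, $0$ in the ports, $\xi/\sqrt T$ in the internal coordinates and $\sqrt{k/T}\,b$ in the accumulator. The following round, which does not depend on $x$, maps $y_k$ to $y_{k+1}$. One stage of rotations moves $a/\sqrt T$ from the reservoir to the ports. Then $R_2R_1$ turns it into $b/\sqrt T$. One more stage moves it to the accumulator.

Let $W$ consist of these $T$ rounds, followed by the swap of the output half of the accumulator with the input half of the reservoir. The vector $y_0$ is within $\epsilon_0/\sqrt2+\|\xi\|_\Sigma/\sqrt T$ of $Ex$ in the norm $\|\cdot\|_\Sigma$, and $Wy_0$ is within the same distance of $EUx$. This proves the first bound.

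If $A=U$, then $W(E+\Xi)=EU+\Xi$, where $\Xi$ is the $D\times d$ matrix of $\xi/\sqrt T$ and $E^T\Xi=0$. Hence
\[
E^TWE-U=-E^TW(I-EE^T)\,\Xi .
\]
The two off-diagonal blocks of the orthogonal matrix $W$ have equal Frobenius norms, so $\|E^TW(I-EE^T)\|_F\le\|WE-EU\|_F\le2\|\Xi\|_F$. Thus $\|E^TWE-U\|_*\le2\|\Xi\|_F^2$, which is at most $2d(2\kappa+1)/T$ for uniform weights. \hfill$\blacksquare$

\medskip
\noindent\textbf{Properties of the height.}
Transposition preserves height. A stage is the sum of its diagonal and off-diagonal parts, so it has height at most $1$. In the following, the given matrices have height at most $\ell$.
\begin{itemize}
\item[(H1)] A product of $k$ of them has height at most $\ell+\lceil\log k\rceil$. Use a binary tree.
\item[(H2)] If $M=\sum_{j=1}^kc_jM_j$ is a contraction and $|c_j|\le c$ with $c\ge1$, then $M$ has height at most $\ell+O(\log 2ck)$. With $m=\lceil\log ck\rceil$, add the terms of $2^{-m}M$ along a binary tree and then double $m$ times. All intermediate matrices are contractions.
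\item[(H3)] Let $S$ be symmetric, let $\phi:[-1,1]\to[-1,1]$ be $b$-Lipschitz with $b\ge1$, and let $0<\eta\le1$. There is a polynomial $q$ with $|q|\le1$ and $|q-\phi|\le\eta$ on $[-1,1]$ such that $q(S)$ has height at most $\ell+O(\log(2b/\eta))$. Indeed, Jackson's theorem and a rescaling give such a $q$ of degree $O(b/\eta)$. Its Chebyshev coefficients are at most $2$ in absolute value. The identity $\mathcal T_j=2\mathcal T_{\lceil j/2\rceil}\mathcal T_{\lfloor j/2\rfloor}-\mathcal T_{j\bmod2}$ for the Chebyshev polynomials shows that $\mathcal T_j(S)$ has height at most $\ell+\lceil\log j\rceil$ for $j\ge1$. Now apply (H2).
\item[(H4)] The Newton--Schulz step $M\mapsto\frac32M-\frac12MM^TM$ maps contractions to contractions and increases the height by at most $2$. On contractions it is $3$-Lipschitz in the Frobenius norm. It keeps the singular vectors and replaces each singular value $\sigma$ by $\sigma'=(3\sigma-\sigma^3)/2\in[\sigma,1]$. We have $\sigma'\ge\frac{11}8\sigma$ for $\sigma\le\frac12$, and $1-\sigma'\le\frac34(1-\sigma)$ for $\sigma\ge\frac12$.
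\end{itemize}

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:log}.}
Put $\delta=(\eta/13)^2$, $r=1-\delta$ and $\gamma_i^2=1-\|M\e_i\|^2=\e_i^T(I-M^TM)\e_i$.

\emph{Step 1: rounding the singular values.} Let $\mathcal G$ be the span of the right singular vectors of $M$ with singular value at least $1/2$. After $O(\log(1/\delta))$ steps of (H4) we obtain a contraction $M'$ whose singular values on $\mathcal G$ are at least $1-\delta^2$. Write $\e_i=a_i+b_i$ with $a_i\in\mathcal G$ and $b_i\perp\mathcal G$. Since $1-\sigma^2\ge3/4$ on $\mathcal G^\perp$, and $(1-\sigma)^2\le1-\sigma^2$ always,
\begin{equation}\label{eq:round}
\|b_i\|\le2\gamma_i/\sqrt3,\qquad\|(M'-M)\e_i\|\le\gamma_i .
\end{equation}

\emph{Step 2: the signs.} Choose the diagonal sign matrix $J$ to maximize $\det(I+rJM')$. All these determinants are positive because $r<1$. Put $V=JM'$ and $G=(I+rV)^{-1}$, so that $\|G\|\le1/\delta$. Changing the $i$th sign multiplies the determinant by $1-2r\,\e_i^TVG\e_i=2G_{ii}-1$. By maximality, $2G_{ii}-1\le1$. Direct expansion gives
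\[
P:=G+G^T-I=G^T(I-r^2V^TV)G=G(I-r^2VV^T)G^T .
\]
The last form shows that $(1-r^2)\|G^T\e_i\|^2\le P_{ii}\le1$. Hence $\|G^T\e_i\|\le\delta^{-1/2}$ for every $i$.

\emph{Step 3: an orthogonal approximation.} Let $Y=G^T-G$ and $Q=2(I-Y)^{-1}-I$. Since $Y$ is skew-symmetric, its Cayley transform $Q$ is orthogonal and $\|(I-Y)^{-1}\|\le1$. From $I-Y=2G-P$ we get
\[
(I-Y)(Q-rV)=2I-(2G-P)(I+rV)=G^T(I-r^2V^TV).
\]
Write $I-r^2V^TV=(1-r^2)I+r^2(I-V^TV)$ and use $\|(I-V^TV)a_i\|\le2\delta^2$. Then
\[
\|(Q-rV)a_i\|\le2\delta\big(\|G^T\e_i\|+\|G^Tb_i\|\big)+2\delta\le2\sqrt\delta+2\|b_i\|+2\delta .
\]
Also $\|(Q-rV)b_i\|\le2\|b_i\|$ and $\|V-rV\|\le\delta$. Together with \eqref{eq:round}, this gives
\begin{equation}\label{eq:Q}
\|(JQ-M)\e_i\|\le5\sqrt\delta+4\|b_i\|+\gamma_i\le5\sqrt\delta+6\gamma_i .
\end{equation}

\emph{Step 4: the logarithm.} Let $\tilde G=\sum_{0\le k<\delta^{-2}}(-rV)^k$. Then $\|\tilde G\|\le1/\delta$ and $\|\tilde G-G\|\le\exp(-1/\delta)/\delta\le\delta$. Define $\tilde Y$ and $\tilde Q$ from $\tilde G$ as above. The resolvent identity gives $\|\tilde Q-Q\|\le2\|\tilde Y-Y\|\le4\delta$. By (H1) and (H2), the contraction $Z=\delta\tilde Y/2$ has height at most $\ell+O(\log(1/\delta))$.

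The Cayley transform maps an eigenvalue $\mathrm i\lambda$ to $\exp(2\mathrm i\arctan\lambda)$. Therefore $\tilde Q=\exp(X_0)$, where $\|X_0\|\le\pi$ and
\[
X_0=\frac4\delta\,Z\,\phi(Z^TZ),\qquad\phi(y)=\int_0^1\frac{du}{1+4u^2|y|/\delta^2}.
\]
The function $\phi$ takes values in $[0,1]$ and is $4\delta^{-2}$-Lipschitz. Take $q$ from (H3) with accuracy $\delta^2$, and put $X=(4/\delta)Zq(Z^TZ)$. This is an odd polynomial in $Z$, so it is skew-symmetric. Moreover $\|X-X_0\|\le4\delta$, so $X/4$ is a contraction. By (H1) and (H2) it has the required height. Finally $\|\exp(X)-Q\|\le8\delta$, and the lemma follows from \eqref{eq:Q} and $5\sqrt\delta+8\delta\le\eta$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:exp}.}
Let $n=\lfloor d/3\rfloor\ge d/5$ and $m=\lceil D/n\rceil\le6D/d$. After padding with zeros, view every $D\times D$ matrix as an $m\times m$ array of $n\times n$ blocks. Put
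\[
\rho=\frac{n^2}{2d(d-1)}\in\Big[\frac1{50},1\Big],\qquad N=\big\lceil C_0\,9^\ell m^3/\eta^2\big\rceil,\qquad\tau=\frac1{\rho N},
\]
where $C_0$ is a sufficiently large absolute constant.

Divide the first $3n$ coordinates of $\R^d$ into three registers. For an $n\times n$ matrix $B$ and distinct $i,j\in\{1,2,3\}$, let $[B]_{ij}$ be the $d\times d$ skew-symmetric matrix with $B$ in block $(i,j)$, $-B^T$ in block $(j,i)$, and zeros elsewhere. Then
\begin{equation}\label{eq:comm}
[B]_{13}[B']_{32}-[B']_{32}[B]_{13}=[BB']_{12}.
\end{equation}
Say that $B$ is \emph{encoded in $t$ stages} if $\|B\|\le2$ and some product $V$ of at most $t$ stages on $\R^d$ satisfies
\[
\|V-I-\tau[B]_{12}\|\le3\tau^2 .
\]
Transposition, and conjugation by a signed permutation, preserve the number of stages. In particular the registers may be relabeled freely.

\emph{Step 1: one level of the recursion.} Suppose that $B_k$ and $B_k'$, $1\le k\le2m$, are encoded in $t$ stages, that $|a_k|\le2$, and that $S=\sum_ka_kB_kB_k'$ has norm at most $3/2$. We claim that some $S'$ with $\|S'-S\|=O(m^2\tau)$ is encoded in $16mt/\tau$ stages.

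Take encodings $V_k$ of $B_k$ on registers $(1,3)$ and $V_k'$ of $B_k'$ on registers $(3,2)$. By \eqref{eq:comm},
\[
V_kV_k'V_k^TV_k'^T=I+(V_kV_k'-V_k'V_k)V_k^TV_k'^T=I+\tau^2[B_kB_k']_{12}+O(\tau^3).
\]
Let $Y$ be the product over $k$ of $\lfloor|a_k|/(4\tau)\rfloor$ copies of this matrix, transposed when $a_k<0$. There are at most $m/\tau$ factors, each within $O(\tau^2)$ of $I$. Thus $Y$ has at most $4mt/\tau$ stages and
\begin{equation}\label{eq:Y}
Y=I+\tfrac\tau4[S]_{12}+O(m^2\tau^2).
\end{equation}
Since $m^2\tau$ is small, $\|Y-I\|\le\tau/2$.

The remainder in \eqref{eq:Y} is too large for an encoding, so we cancel its unwanted blocks. Let $Z=(Y-Y^T)/2$. Then $\|Z\|\le\tau/2$, and $Y-I-Z=-\frac12(Y-I)^T(Y-I)$ has norm at most $\tau^2/8$. Let $J_i$ change the sign of register $i$, and put
\[
V=Y\,(J_1Y^TJ_1)\,(J_2Y^TJ_2)\,(J_1J_2YJ_2J_1).
\]
Checking each block gives $Z-J_1ZJ_1-J_2ZJ_2+J_1J_2ZJ_2J_1=4[Z_{12}]_{12}$. With $S'=4Z_{12}/\tau$ we therefore have $\|S'\|\le2$ and
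\[
\|V-I-\tau[S']_{12}\|\le4\cdot\frac{\tau^2}8+\Big(1+\frac\tau2\Big)^4-1-2\tau\le3\tau^2 .
\]
By \eqref{eq:Y}, $\|S'-S\|=O(m^2\tau)$. This proves the claim.

\emph{Step 2: induction on the height.} Put $\eta_0=0$ and $\eta_{j+1}=9\eta_j+Cm^3\tau$. For $j\le\ell+2$ we have $\eta_j=O(9^\ell m^3\tau)=O(\eta^2/C_0)$, and so $\eta_j\le1/18$. We claim, for these $j$, that every matrix $M$ of height at most $j$ is within $\eta_j$, in operator norm, of a matrix $\tilde M$ whose blocks are all encoded in $(16m/\tau)^j$ stages.

For $j=0$, a block $B$ of $M$ has at most one nonzero entry in each row and column. So $\exp(\tau[B]_{12})$ is a single stage, and it encodes $B$. For the inductive step let $M$ be as in \eqref{eq:height}. The matrix $a\tilde M_1\tilde M_2+b\tilde M_3\tilde M_4$ is within $4(2\eta_j+\eta_j^2)\le9\eta_j$ of the contraction $M$. Each of its blocks therefore has norm at most $3/2$ and has the form treated in Step 1. Replacing every block $S$ by $S'$ changes the matrix by $O(m^3\tau)$ in operator norm. This completes the induction.

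\emph{Step 3: the exponential.} Let $\Pi$ be a uniformly random $d\times d$ permutation matrix. Then $\Pi X\Pi^T/4$ has height at most $\ell+2$. Let $B_\Pi$ be its $(1,2)$ block. Step 2 and conjugation by $\Pi$ give a random product $V$ of at most $(16m/\tau)^{\ell+2}$ stages with
\[
\|V-I-\tau\,\Pi^T[B_\Pi]_{12}\Pi\|\le\tau\eta_{\ell+2}+3\tau^2 .
\]
The matrix $\Pi^T[B_\Pi]_{12}\Pi$ keeps an entry of $X/4$ exactly when $\Pi$ sends one of its indices to register 1 and the other to register 2, and it is zero elsewhere. Since $X$ has zero diagonal, its mean is $\rho X$. As $\tau\rho=1/N$ and $\|X\|\le4$,
\[
\|\E V-\exp(X/N)\|=O\big((\eta_{\ell+2}+\tau)/N\big).
\]
Let $\bar U$ be a product of $N$ independent copies of $V$. Both $\E V$ and $\exp(X/N)$ are contractions, so $\|\E\bar U-\exp(X)\|=O(\eta_{\ell+2}+\tau)\le\eta^2/2$ for large $C_0$. By orthogonality,
\[
\E\|\bar U-\exp(X)\|_\Sigma^2=2\tr\big(\Sigma\,(I-\exp(-X)\,\E\bar U)\,\Sigma\big)\le\eta^2 .
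\]
Some realization therefore has error at most $\eta$. It has at most $N(16mN)^{\ell+2}$ stages, which is within the stated bound. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:space}.}
If $d=2$, then $U$ is itself a stage. Let $d\ge3$. By (H1), $M=E^TWE$ has height $O(\log2T)$. The quantities $\|(M-U)\e_i\|$ and $\sqrt{1-\|M\e_i\|^2}$ are the norms of the first $d$ and the last $D-d$ entries of $(WE-EU)\e_i$. Lemma~\ref{lem:log} with $\eta=\epsilon/2$ therefore gives
\[
\|(J\exp(X)-U)\e_i\|\le\epsilon/2+7\|(WE-EU)\e_i\|\qquad\text{for all }i,
\]
and hence $\|J\exp(X)-U\|_\Sigma\le\epsilon/2+7\|WE-EU\|_\Sigma$. Here $X/4$ has height $O(\log(2T/\epsilon))$. Apply Lemma~\ref{lem:exp} with $\eta=\epsilon/2$, and multiply on the left by the stage $J$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Apply Lemma~\ref{lem:wave} with $T=\lceil784(2\kappa+1)/\epsilon^2\rceil$. The resulting $W$ has $L^{O(1)}$ stages on $D\le3s$ coordinates, and $\|WE-EU\|_\Sigma\le\sqrt2\epsilon_0+\epsilon/14$. Theorem~\ref{thm:space} with accuracy $\epsilon/2$ gives the bound \eqref{eq:bound} and an error of at most $7\sqrt2\epsilon_0+\epsilon\le10\epsilon_0+\epsilon$. \hfill$\blacksquare$

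\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:stages}.}
Put $K=g/d$ and $q=\lfloor\epsilon^2d/(64K)\rfloor$. If $q<20$, then $g=O(K^2/\epsilon^2)$ and we take $\bar U=U$. Assume that $q\ge20$.

\emph{Step 1: freeing some coordinates.} Let $\mathcal Z$ be the set of the $q$ least used coordinates. At most $2Kq\le\epsilon^2d/32$ factors touch $\mathcal Z$. Delete them and call the remaining product $U'$. Each deletion is a change of rank at most $2$, and $\|U-U'\|\le2$. Hence $\|U-U'\|_F\le\epsilon\sqrt d/2$.

\emph{Step 2: simulating short runs.} Write $U'=V_1\cdots V_N$, where $V_j$ is a run of $g_j$ consecutive factors and $g_j=\lfloor q/20\rfloor$, except that the last run may be shorter. Then $N=O(K^2/\epsilon^2)$. The run $V_j$ acts on $d_j\le2g_j$ coordinates outside $\mathcal Z$. By \eqref{eq:converse}, as an algorithm on those coordinates it has size at most $12g_j$, and its sensitivity satisfies $d_j(2\kappa_j+1)\le12g_j$.

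Apply Lemma~\ref{lem:wave} to it with $T=\lceil384K/\epsilon^2\rceil$. At most $20g_j\le q$ extra coordinates are needed, and we take them from $\mathcal Z$. Let $W_j$ be the result, extended by the identity to $\R^d$, and let $P$ be the projection onto the coordinates outside $\mathcal Z$. Then
\[
\|PW_jP-V_jP\|_*\le24g_j/T .
\]

\emph{Step 3: adding the errors.} Let $J_1,\dots,J_{N-1}$ be independent, each equal to $I$ or $2P-I$ with equal probability, so that $\E J_j=P$. Put $\bar U=W_1J_1W_2\cdots J_{N-1}W_N$. Then $P(\E\bar U)P=\prod_j(PW_jP)$. Every $V_j$ commutes with $P$, so telescoping gives $\|P(\E\bar U)P-U'P\|_*\le24g/T$. Therefore
\[
\E\|(\bar U-U')P\|_F^2=2\tr\big(U'^T(U'P-P(\E\bar U)P)\big)\le48g/T\le\epsilon^2d/8 .
\]
The columns in $\mathcal Z$ add at most $4q\le\epsilon^2d/16$. So some choice of signs gives $\|\bar U-U'\|_F\le\epsilon\sqrt d/2$. This product has $O(NT)=O(K^3/\epsilon^4)$ stages and $O(gT+(N-1)q)=O(gK/\epsilon^2)$ transformations. \hfill$\blacksquare$

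\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:pca}.}
Let $m=\lceil103/\epsilon\rceil$. If $d\le m^3$, an exact eigenvector matrix is a product of at most $d^2\le m^6$ Givens transformations, which is within \eqref{eq:bound}. Assume that $d>m^3$.

\emph{Step 1: height and sensitivity.} In this proof take $D=d$ and declare $\Gamma$ to have height $0$ as well. Properties (H1)--(H4) remain true. We claim that a matrix of height at most $\ell$ has an algorithm of degree $\Delta$, size $2^{O(\ell+1)}s$ and sensitivity $2^{O(\ell+1)}(1+\kappa)$. This is clear for $\ell=0$. For \eqref{eq:height}, join four separate algorithms for the $M_i$ using $2d$ new vertices and $6d$ new edges. All the $M_i$ are contractions. So the term of each old edge in the sum \eqref{eq:uniform} at most doubles, and the term of each new edge is at most $2$. The claim follows by induction.

It now suffices to find an orthogonal $U$ and a matrix $A$ of height $O(\log m)$ with
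\begin{equation}\label{eq:goal}
\|\Gamma-U\Lambda U^T\|\le1/m,\qquad\|A-U\|_F\le5\sqrt d/m .
\end{equation}
Indeed, Theorem~\ref{thm:main} with uniform weights and accuracy $1/m$ then gives $\|U-\bar U\|_F\le51\sqrt d/m$, within the bound \eqref{eq:bound} after increasing $C$. Hence $\|\Gamma-\bar U\Lambda\bar U^T\|_F\le103\sqrt d/m\le\epsilon\sqrt d$. The trace inequality follows by Cauchy--Schwarz applied to the first $p$ diagonal entries of $\bar U^T\Gamma\bar U-\Lambda$.

\emph{Step 2: spectral projections.} Let $\beta=m^{-C_1}$, with $C_1$ chosen below. Cut the real line into half-open intervals at the points of $\theta+m^{-1}\mathbb Z$. By averaging over $\theta$, we can arrange that at most $2\beta md$ eigenvalues lie within $\beta$ of a cut. At most $m+1$ of the intervals $I_j$ meet $[0,1]$. For these, let $P_j$ be the spectral projection of $\Gamma$ for $I_j$, let $r_j$ be its rank, and let $N_j=\{i:\lambda_i\in I_j\}$. Apply (H3), with accuracy $\beta$, to the function $\max\{0,1-\operatorname{dist}(\cdot,I_j)/\beta\}$. We obtain contractions $\tilde P_j$ of height $O(\log(1/\beta))$ with
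\[
\|\tilde P_j-P_j\|_F\le\sqrt{2\beta md}+\beta\sqrt d\le3\sqrt{\beta md}.
\]

\emph{Step 3: bases of their ranges.} We use the following case of the restricted invertibility theorem \cite[Theorem~2]{SS}. If $P$ is an orthogonal projection of rank $r$ in $\R^d$ and $0<\zeta<1$, then some $\lfloor(1-\zeta)^2r\rfloor$ columns of $P$ form a matrix with least singular value at least $\zeta\sqrt{r/d}$.

For each $j$ with $r_j\ge d/m^3$, apply this to $P_j$ with $\zeta=m^{-2}$. Let $\Pi_j$ be a zero-one matrix of height $0$ such that $P_j\Pi_j$ has the selected columns in positions belonging to $N_j$, and zero columns elsewhere. For the other $j$ put $\Pi_j=0$. Let $Y=\sum_jP_j\Pi_j$. Columns from different $j$ are orthogonal. So the nonzero columns of $Y$ are linearly independent, and its nonzero singular values lie in $[m^{-4},1]$. The number of its zero columns is at most
\[
(m+1)d/m^3+2d/m^2+(m+1)\le6d/m^2 .
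\]
Let $Y_\infty$ be the partial isometry in the polar decomposition of $Y$. It has the same zero columns as $Y$. Its other columns are orthonormal, and those indexed by $N_j$ lie in the range of $P_j$. Fill in the zero columns so that the columns indexed by $N_j$ form an orthonormal basis of that range. The resulting orthogonal matrix $U$ satisfies $\|U-Y_\infty\|_F\le\sqrt{6d}/m$. Both $\Gamma$ and $U\Lambda U^T$ preserve the range of each $P_j$ and have their spectrum there in $I_j$. This gives the first part of \eqref{eq:goal}.

\emph{Step 4: orthogonalization.} By (H4), some $k=O(\log m)$ Newton--Schulz steps, with $k$ independent of $\beta$, take $Y/(m+1)$ to within $1/m$ of $Y_\infty$ in operator norm. Let $A$ be the result of the same $k$ steps applied to the contraction $(m+1)^{-1}\sum_j\tilde P_j\Pi_j$. The two results differ by at most $3^{k+1}\sqrt{\beta md}$ in the Frobenius norm. This is at most $\sqrt d/m$ if $C_1$ is a large enough constant. Then $A$ has height $O(\log m)$ and $\|A-U\|_F\le(2+\sqrt6)\sqrt d/m$, which proves \eqref{eq:goal}. \hfill$\blacksquare$

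\end{document}
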